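\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\prop}{\mathsf{Prop}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\Up}{\mathsf{Up}}
\newcommand{\Lift}{\mathsf{Lift}}
\newcommand{\Abs}{\mathsf{Absorb}}
\newcommand{\up}[1]{{\uparrow}#1}
\newcommand{\dn}[1]{{\downarrow}#1}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\lX}{\mathbf{X}}
\DeclareMathOperator{\lY}{\mathbf{Y}}
\DeclareMathOperator{\lF}{\mathbf{F}}
\DeclareMathOperator{\lG}{\mathbf{G}}
\DeclareMathOperator{\lU}{\mathbf{U}}
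\DeclareMathOperator{\lR}{\mathbf{R}}
\DeclareMathOperator{\lW}{\mathbf{W}}
\DeclareMathOperator{\lM}{\mathbf{M}}

\title{Learning Read-Once Temporal Properties\\ with Membership Queries is Polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Linear Temporal Logic (LTL)~\cite{Pnu} is a standard language for specifying reactive systems. Judging whether one execution is acceptable is much easier than writing the specification, and so there is a large literature on learning LTL-formulae from executions~\cite{NG,CM}. In the basic problem, one is given sets $\cP$ and $\cN$ of positive and negative executions and a bound $B$, and looks for a formula of size at most $B$ that separates them.

This problem is $\mathsf{NP}$-complete, for many fragments~\cite{FL,MFL,BNR2} and for the full logic~\cite{BNR}. In the proof of Bordais, Neider and Roy~\cite{BNR}, the bound $B$ is so tight that every solution is \emph{concise}: it has no unary operator and mentions each proposition at most once. Learning is thus already hard for formulae without repeated propositions. Once unary operators are allowed, many familiar specifications are of this kind:
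\[
\lG(\mathit{request}\Rightarrow\lF\mathit{grant}),\qquad
\lG\lF p\Rightarrow\lG\lF q,\qquad
\neg\mathit{danger}\lU(\mathit{key}\wedge\lX\lF\mathit{goal}).
\]
In propositional logic such formulae are called \emph{read-once}. They become easy to learn when the learner may also ask for the labels of inputs of its own choice, that is, make \emph{membership queries}~\cite{AHK}. Does this remain true with temporal operators?

We show that it does. Consider the read-once formulae over $\neg,\wedge,\vee,\Rightarrow$ and all seven temporal operators $\lX,\lF,\lG,\lU,\lR,\lW,\lM$, nested arbitrarily. Suppose that the sample is labelled by such a formula, of size at most $B$, and that this formula answers membership queries. Our algorithm finds, in deterministic polynomial time, a separating LTL-formula whose size is polynomial in $B$ alone. It follows that read-once LTL is learnable with membership queries in polynomial time in the PAC model~\cite{Val}, under every distribution. The formula that we output need not be read-once. The connective $\Leftrightarrow$, which~\cite{BNR} also allows, is covered only in the restricted form given in Section~\ref{sec:discussion}.

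The closest earlier results are propositional. Angluin, Hellerstein and Karpinski~\cite{AHK} learn read-once formulae over $\wedge,\vee,\neg$, and richer Boolean gates are treated in~\cite{HH,BHH}. These algorithms do not apply here, since unfolding a temporal operator along a word reads the same bit many times. For LTL, the active learners of Camacho and McIlraith~\cite{CM} and of Roy and Huang~\cite{RH} handle arbitrary formulae, but rely on SAT solving or on enumerating the candidates. Fortin et al.~\cite{FKR} obtain polynomial-time exact learning for path-shaped conjunctive formulae. These may repeat propositions but have no negation or disjunction, so their classes are incomparable with ours. The related question of which fragments admit finite characterizing samples is studied in~\cite{FKR,CFOS}. To our knowledge, no polynomial-time learner was known for a class allowing arbitrary nesting of $\wedge$, $\vee$, $\neg$ and $\lU$.

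Our algorithm does not reconstruct the target, which can have many equivalent read-once forms. It rewrites the words of the sample, checking with queries that no label changes, until some proposition can be simplified or dropped. The output is the composition of these rewritings. A rewriting that preserves the labels only by accident does no damage, because the function being queried is always a restriction of the target. The work lies in showing that progress is always possible, and we do so in two stages. First, we compute a short list containing enough Boolean sub-formulae of the target. Second, we use this list to carry out an innermost temporal operator on the sample itself.

From the propositional theory~\cite{AHK,HH,BHH} we borrow justifying assignments (our witnesses), the alternation between minterms and maxterms, and the idea of merging sibling variables. Our falling and rising signals correspond to the pure eventuality formulae of Etessami and Holzmann~\cite{EH} and their duals.

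\section{LTL learning with membership queries}

\subsection{LTL: syntax and semantics}

\paragraph{Signals and words.}
A \emph{signal} is an ultimately periodic sequence $s\in\{0,1\}^\N$. Signals are ordered pointwise, and $0$ and $1$ also denote the constant signals. For $t\in\N\cup\{\infty\}$, the signal $\up{t}$ is $1$ exactly at the positions $\geq t$, and $\dn{t}$ is $1$ exactly at the positions $<t$.

A \emph{word} $w$ over a set of propositions has one signal $w_x$ for each proposition $x$. It is given in the form $u\cdot v^\omega$. Its size is $|u|+|v|$, and we let $\ell(w):=|u|$. For a set $I$ of propositions, $w[I\gets s]$ is obtained from $w$ by giving the signal $s$ to every $x\in I$.

\paragraph{Syntax.}
LTL-formulae are built from a non-empty set $\prop$ of propositions with the unary operators $\neg,\lX,\lF,\lG$ and the binary operators $\wedge,\vee,\Rightarrow,\lU,\lR,\lW,\lM$. As in~\cite{BNR}, the \emph{size} of a formula is its number of distinct sub-formulae. A formula is \emph{read-once} if no proposition labels two leaves of its syntax tree.

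\paragraph{Semantics.}
A formula $\varphi$ maps a word $w$ to a signal $\varphi(w)$, and $w\models\varphi$ means $\varphi(w)(0)=1$. Boolean connectives act pointwise, and $(\lX s)(t):=s(t+1)$. We have $(s\lU s')(t)=1$ if there is $r\geq t$ such that $s'(r)=1$ and $s$ is $1$ on $[t,r)$. Further,
\begin{gather*}
\lF s:=1\lU s,\qquad \lG s:=\neg\lF\neg s,\qquad s\lW s':=(s\lU s')\vee\lG s,\\
s\lR s':=\neg(\neg s\lU\neg s'),\qquad s\lM s':=\neg(\neg s\lW\neg s').
\end{gather*}
All temporal operators are monotone. Inside the algorithm we also use a delay operator $\lY$, with $(\lY s)(0):=s(0)$ and $(\lY s)(t+1):=s(t)$, so that $\lX^k\lY^k s=s$. It will not appear in the output.

\subsection{The learning problem}

\begin{definition}\label{def:problem}
In the \emph{read-once learning problem}, the input is $(\prop,\cP,\cN,B)$, where $\cP,\cN$ are finite sets of words and $B$ is written in unary. An unknown read-once formula $\varphi^*$ of size at most $B$ \emph{separates} $\cP$ and $\cN$: it accepts all words of $\cP$ and none of $\cN$. The learner may make \emph{membership queries}, that is, ask whether $w\models\varphi^*$ for any word $w$. It must output an LTL-formula separating $\cP$ and $\cN$.
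\end{definition}

Our algorithm uses one published result as a subroutine.

\begin{theorem}[\cite{AHK}]\label{thm:ahk}
Given membership queries to a propositional read-once formula over $\wedge$ and $\vee$, one can compute an equivalent read-once formula over $\wedge$ and $\vee$ in deterministic time polynomial in the number of variables.
\end{theorem}

\section{Read-once LTL learning is polynomial}

This section proves our main result.

\begin{theorem}\label{thm:main}
There are a polynomial $q$ and a deterministic polynomial-time algorithm that solves the read-once learning problem with a formula of size at most $q(B)$.
\end{theorem}

We begin with the objects that the algorithm maintains. From now on, propositions are called variables.

\begin{definition}
A \emph{positive formula} is $0$, $1$, or a formula built with $\wedge,\vee,\lF,\lG,\lU,\lR,\lW,\lM$ from \emph{leaves} $\tilde x:=\lX^{k_x}x$, in which each variable $x$ occurs at most once and has a \emph{shift} $k_x\leq B$. A \emph{configuration} consists of:
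\begin{itemize}
\item a set $V$ of at most $B$ variables, each with a \emph{type} that restricts its signals: \emph{free} (any signal), \emph{rising} (the signals $\up t$), \emph{falling} (the signals $\dn t$) or \emph{constant} ($0$ or $1$);
\item an oracle for a map $f$ from typed words over $V$ to $\{0,1\}$ that is \emph{represented} by an unknown positive formula $\varphi$, meaning that $f(w)=\varphi(w)(0)$ for all typed $w$;
\item a finite list $S$ of typed words.
\end{itemize}
\end{definition}

The \emph{dual} configuration is obtained by complementing all signals and the value of $f$. This exchanges rising and falling, $\wedge$ and $\vee$, $\lF$ and $\lG$, $\lU$ and $\lR$, and $\lW$ and $\lM$.

\begin{definition}
The following transformations are applied to every word of $S$.
\begin{itemize}
\item A \emph{narrowing} of $x$ is one of:
\begin{itemize}
\item $x\gets0$ or $x\gets1$, after which $x$ is removed from $V$ and fixed to this value in $f$;
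\item $x\gets\lF x$, which makes a free variable falling, or a rising variable constant;
\item $x\gets\lG x$, which makes a free variable rising, or a falling variable constant.
\end{itemize}
\item A \emph{rewriting} is a simultaneous assignment $x\gets\theta_x$ to some variables, where the $\theta_x$ are formulae over $V$ that may use $\lY$. It changes neither $f$ nor the types. Its size is the total size of the $\theta_x$.
\end{itemize}
A transformation is \emph{harmless} if every word of $S$ stays typed and keeps its value under $f$. A configuration is \emph{stuck} if no narrowing is harmless.
\end{definition}

Harmlessness is tested with $O(|S|)$ queries. The dual of a stuck configuration is stuck. The result of a narrowing is again a configuration, because constants can be eliminated from a positive formula. For this one uses the rules for $\wedge,\vee,\lF,\lG$, the identities
\begin{gather*}
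0\lU s=0\lW s=s,\qquad 1\lU s=\lF s,\qquad s\lW0=\lG s,\\
s\lU0=0,\qquad s\lU1=s\lW1=1\lW s=1,
\end{gather*}
and their duals. In particular, $\lF$ and $\lG$ may appear even when the target is concise.

\begin{example}\label{ex:1}
Let $f$ be represented by $\lG(a\vee(b\lU c))$, with free variables. The rewriting $c\gets b\lU c$ is harmless, and after it so is the narrowing $b\gets0$. We can continue with $a\gets a\vee c$, then $c\gets0$, then $a\gets\lG a$. The label of each word is now the first bit of $a$.

Now let $f$ be represented by $\lG((\lF a\wedge\lG b)\vee(\lF c\wedge\lG d))$. Four harmless narrowings lead to $\lG((a\wedge b)\vee(c\wedge d))$, with $a,c$ falling and $b,d$ rising. The signal $a\wedge b$ can be any interval, so it can be stored in neither $a$ nor $b$. Boolean combinations of rising and falling variables, of unbounded size and with unknown shifts, are the main obstacle.
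\end{example}

\subsection{The easy steps}

The first and the last step of the algorithm are routine.

\begin{lemma}\label{lem:init}
By fixing some propositions to $0$ and complementing some others, one obtains in polynomial time a configuration in which $S$ is the image of $\cP\cup\cN$, the map $f$ gives each word its original label, and a query to $f$ costs one query to $\varphi^*$.
\end{lemma}
\begin{proof}
Eliminate $\Rightarrow$ from $\varphi^*$, and push $\neg$ and $\lX$ to the leaves. This gives a positive formula over literals, with at most one literal for each proposition. Treat the propositions $p$ in turn. If $p\gets0$ changes no label in the current sample, fix $p$ to $0$. Otherwise $p$ occurs in $\varphi^*$, and the direction of the change reveals its sign. We then keep $p$ as a free variable, complemented if its sign is negative. At most $B$ variables are kept.
\end{proof}

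\begin{lemma}\label{lem:delay}
A formula of size $d$ that uses $\lY$ can be converted in polynomial time into an LTL-formula of size $O(d^2)$ accepting the same words.
\end{lemma}
\begin{proof}
Up to a constant factor in $d$, the only operators are $\neg,\wedge,\vee,\lX,\lY,\lU$. For each sub-formula $\theta$ and $0\leq i\leq d$ we define an LTL-formula $\theta^{i}$. The construction commutes with Boolean connectives, and
\[
p^i:=\lX^ip,\qquad(\lY\theta)^i:=\theta^{\max(i-1,0)},\qquad
(\lX\theta)^d:=\lX\theta^d,\qquad(\alpha\lU\beta)^d:=\alpha^d\lU\beta^d.
\]
For $i<d$ we let $(\lX\theta)^i:=\theta^{i+1}$ and $(\alpha\lU\beta)^i:=\beta^i\vee(\alpha^i\wedge(\alpha\lU\beta)^{i+1})$. By induction on $\theta$, and downwards on $i$, the equality $\theta^i(w)(t)=\theta(w)(t+i)$ holds for $t=0$. It holds for all $t$ when $i$ is at least the nesting depth of $\lY$ in $\theta$. We output $\theta^0$ for the whole formula $\theta$.
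\end{proof}

\subsection{The hard step}

A variable can be narrowed at most three times. It therefore remains to get out of stuck configurations.

\begin{lemma}\label{lem:hard}
Given a stuck configuration with $V\neq\emptyset$, one can compute in polynomial time either a formula of size $B^{O(1)}$ that agrees with $f$ on $S$, or a sequence of harmless rewritings of total size $B^{O(1)}$ after which the configuration is not stuck.
\end{lemma}

Until the end of its proof, we fix such a configuration and a positive formula $\varphi$ representing $f$. The formula $\varphi$ is used only in the analysis. Sections~\ref{sec:blocks} to~\ref{sec:shifts} compute a list of candidate sub-formulae, and Section~\ref{sec:rewrite} builds the rewritings from it.

\subsubsection{Witnesses and blocks}\label{sec:blocks}

We merge nested conjunctions of $\varphi$ into nodes of arbitrary fan-in, and likewise nested disjunctions. The nodes labelled $\lF,\lG,\lU,\lR,\lW,\lM$ are called \emph{temporal}. For a node $\psi$, let $\var(\psi)$ be the set of variables below it. Since $\varphi$ is read-once and positive, $f(w)$ depends on these variables only through the signal $\psi(w)$. It is monotone in this signal and in the other variables. We use this fact throughout.

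\begin{definition}
A typed word $w$ is a \emph{witness} for $I\subseteq V$ if $f(w[I\gets0])=0$ and $f(w[I\gets1])=1$.

A \emph{block} is a node whose subtree contains no temporal node. A \emph{gate} is a block that is not a leaf. A block is \emph{plain} if each of its variables is rising or falling. It is \emph{tidy} if it is a leaf, or if it is plain and no gate in it has two children that are leaves of the same type.
\end{definition}

No narrowing $x\gets0$ is harmless. Hence every variable occurs in $\varphi$, and by monotonicity $S$ contains a witness for every non-empty $I$. Also, \emph{every gate of a tidy block contains a rising and a falling variable}, as one sees at a lowest gate in its subtree.

The value of a block $C$ at a position is a read-once monotone Boolean function of the values of its leaves at that position. We call this function the \emph{shape} of $C$. If $w$ is a witness for $\var(C)$, then giving constant signals to $\var(C)$ in $w$ and querying $f$ evaluates the shape. Theorem~\ref{thm:ahk} therefore computes the shape from the set $\var(C)$ alone.

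We run this computation on other non-empty sets $I$ as well. If it does not return, within its time bound, a monotone read-once formula whose set of variables is $I$, we take the conjunction of $I$. Every non-empty set thus has a shape. To \emph{isolate} $x$ in $I$ is to give constant signals to $I\setminus\{x\}$ that reduce this shape to $x$.

\subsubsection{From a block to its parent}

\begin{lemma}\label{lem:up}
There is a polynomial-time procedure that maps each non-empty $I\subseteq V$ to a set $\Up_\wedge(I)\supseteq I$, with the following property. Suppose that $C$ is an $\wedge$-gate and $D$ is one of its children, or that $C=D$ is a leaf. Then $\Up_\wedge(\var(D))\supseteq\var(C)$. Equality holds if
\begin{enumerate}
\item[(a)] the parent of $C$ is labelled $\vee$ or $\lW$, or
\item[(b)] the parent of $C$ is $C\lU E$ for a tidy block $E$.
\end{enumerate}
\end{lemma}
\begin{proof}
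We describe the procedure and analyse it for $I=\var(D)$. Write $C=D\wedge T$, where $T$ is the possibly empty conjunction of the other children.

\emph{Saturation.} Take a witness $w\in S$ for $I$. An \emph{increment} strictly increases the signal $s$ of one variable in one of three ways: to $1$; to $s\vee\lX s$; or, if the variable is falling and $s=\dn t$ with $t\leq\ell(w)+B$, to $\dn{(t+1)}$. Increments preserve types.

Starting from $w[I\gets0]$, apply increments outside $I$ that keep $f$ equal to $0$, until there is none. This takes polynomially many steps. Call the result $u$, and let $O:=\{z\notin I\mid u_z=1\}$. We have $f(u)=0$ and $f(u[I\gets1])=1$. Since $D(u)=0$, increments in $\var(T)$ have no effect on $C$, so $\var(T)\subseteq O$.

\emph{Exploration.} For $Z\subseteq O$, let $g(Z):=f(u[I\gets1][O\setminus Z\gets0])$. This Boolean function is monotone, and $g(O)=1$. A \emph{minterm} is a minimal $Z$ with $g(Z)=1$, and a \emph{maxterm} is a minimal $\mu$ with $g(O\setminus\mu)=0$.

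If $Z$ falsifies $T$, then $C$ is $0$ and the other variables are at most what they are in $u$, so $g(Z)=0$. Hence $g=T\wedge g'$, where $g'$ does not depend on $\var(T)$. Every minterm of $g$ therefore restricts to a minterm of $T$. Every maxterm of $g$ is either a maxterm of $T$ or disjoint from $\var(T)$.

Given a minterm $Z$ and $z\in Z$, greedily extend $Z\setminus\{z\}$ to a maximal false set. Its complement is a maxterm containing $z$. Dually, a maxterm containing $z$ yields a minterm containing $z$. Start from any minterm, and continue until every variable met so far lies in a computed minterm and in a computed maxterm.

All variables of $T$ are met. Indeed, if $T$ is not empty then the first minterm meets it. If some variable of $T$ were missed, some gate of $T$ would have one child containing a variable $z$ that was met and another child containing none. But at an $\wedge$-gate each minterm containing $z$ meets every child, and at an $\vee$-gate each maxterm containing $z$ does.

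\emph{Filtering.} For a computed maxterm $\mu$, let $v:=u[I\gets1][\mu\gets0]$, so that $f(v)=0$. Accept $\mu$ if every increment of $v$ outside $I\cup\mu$ makes $f$ equal to $1$. Let $\Up_\wedge(I)$ be the union of $I$ and the accepted maxterms.

Suppose that $\mu\subseteq\var(T)$. Then $C(v)=C(u)=0$, and $v$ agrees with $u$ outside $\var(C)$. The variables of $C$ outside $I\cup\mu$ are already $1$. So $\mu$ is accepted, by the choice of $u$. This proves the inclusion.

Suppose now that $\mu$ is disjoint from $\var(T)$, so that $C(v)=1$. We show that $\mu$ is rejected under (a) and under (b).

In case (a), the parent of $C$ is $1$ as soon as one of its children is $1$. Since $f(u)\neq f(u[I\gets1])$, some sibling of $C$ contains a variable $z$ with $u_z\neq1$. Then $z\notin\mu$, and the increment $z\gets1$ leaves $f(v)=0$.

In case (b), the parent is $E(u)$ on $u$ and $\lF E(u)$ on $u[I\gets1]$. These signals differ, so there is $r\geq1$ with $E(u)(r-1)=0$ and $E(u)(r)=1$. Some leaf $\tilde x$ of $E$ goes from $0$ to $1$ at these positions, and then $x\notin\mu$. On $v$ the parent is $\lF E(v)$. It suffices to show that the increment $x\gets x\vee\lX x$ does not change this signal.

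This is clear if $E$ is a leaf. Otherwise $E$ is plain, so $\tilde x=\up r$ and $r\leq\ell(w)$. No leaf $\tilde z$ of $E$ equals $\dn r$ on $u$. If one did, the increment from $\dn{(r+k_z)}$ to $\dn{(r+k_z+1)}$ would change $\tilde z$ only at $r$, where $E$ is already $1$, contrary to the choice of $u$. So no leaf of $E$ equals $\dn r$ on $v$ either. The increment of $x$ changes the leaves only at position $r-1$, and after it each leaf is at most as large at $r-1$ as at $r$. The new value of $E$ at $r-1$ is thus at most $E(v)(r)$, and $\lF E(v)$ is unchanged.
\end{proof}

Let $\Up_\vee$ be the dual procedure. The \emph{chain} of a variable $x$ is the increasing sequence of sets obtained from $\{x\}$ by applying $\Up_\wedge,\Up_\vee,\Up_\wedge,\dots$, for $B+1$ steps. Let $C_1,\dots,C_r$ be the gates above $\tilde x$, from the bottom up, and suppose $r\geq1$. Their connectives alternate, and if $C_1$ is an $\vee$-gate then the first step returns $\{x\}$. By Lemma~\ref{lem:up} and its dual, the distinct sets of the chain begin with
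\begin{equation}\label{eq:chain}
\{x\},\ \var(C_1),\ \dots,\ \var(C_{r-1}),\ J,\qquad\text{where }J\supseteq\var(C_r).
\end{equation}
Moreover, $J=\var(C_r)$ if $C_r$ is an $\wedge$-gate satisfying (a) or (b). Let $\cI_1$ consist of $V$ and all members of all chains. It has $O(B^2)$ elements.

\subsubsection{The right operand of an until}

Lemma~\ref{lem:up} does not delimit a conjunction on the right of $\lU$. Here we use the fact that the left operand matters only if the right one rises at some point.

\begin{lemma}\label{lem:right}
One can compute in polynomial time a family $\cI_2$ of $B^{O(1)}$ subsets of $V$ that contains $\var(C)$ whenever $A\lU C$ is a node, $A$ and $C$ are tidy blocks, and $C$ is an $\wedge$-gate.
\end{lemma}
\begin{proof}
Let $D'$ be the child of $C$ that is a falling leaf if there is one, and any child that is a gate otherwise. Then $D'$ contains a falling variable $y$, and every other child contains a rising variable. Write $C=D\wedge D'\wedge T$, where $D$ is another child and $T$ is the possibly empty conjunction of the remaining ones. Let $x$ be a rising variable of $D$.

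Let $I$ be $\var(A)$, or the set of variables of one child of $A$ if $A$ is an $\vee$-gate. Setting $I$ to $1$ turns $A\lU C$ into $\lF C$. By~\eqref{eq:chain}, the sets $I$, $\var(D)$ and $\var(D')$ are in $\cI_1$. We try all choices of these three sets and of $x,y$, and produce at most one set for each choice. A choice is abandoned if one of the searches below fails. It suffices to analyse the correct choice. We use the following observation.
\begin{itemize}
\item[$(*)$] If $w'$ is a witness for $I$, then $C(w')\neq0$. If moreover $w''$ agrees with $w'$ outside $\var(C)$, with $C(w'')\leq C(w')$ and $\lF C(w'')=\lF C(w')$, then $w''$ is a witness for $I$.
\end{itemize}

\emph{Step 1.} Take a witness $w\in S$ for $I$, and let $\ell:=\ell(w)$ and $h:=\ell+B$. The signals $C(w)$ and $T(w)$ are constant from position $\ell$ on. For $i\leq h$, and for $j\leq h$ or $j=\infty$, obtain $w_{i,j}$ from $w$ by isolating $x$ in $\var(D)$ and $y$ in $\var(D')$, and setting $x\gets\up i$ and $y\gets\dn j$. We find a witness $w_{i,j}$ for $I$ on which $\tilde x\wedge\tilde y\leq T$.

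If $w_{h,\infty}$ is a witness, we take it. On this word $\tilde x\leq\up\ell$ and $C\neq0$, so $T$ is $1$ from $\ell$ on, as required.

Otherwise, by $(*)$, the signal $C(w)$ has a last $1$, at some position $r_0<\ell$, and the pair $(r_0+k_x,\,r_0+1+k_y)$ gives a witness. Among the witnesses $w_{i,j}$, take $j$ minimal and then $i$ maximal. Let $r$ be the position of the last $1$ of $C(w_{i,j})$. Then $i\leq r+k_x$ and $r+1+k_y\leq j\leq r_0+1+k_y$. So the pair $(r+k_x,\,r+1+k_y)$ is in range, and it gives a witness by $(*)$. It must equal $(i,j)$. Hence $\tilde x\wedge\tilde y$ is $1$ only at $r$, where $T$ is $1$.

\emph{Step 2.} Let $V'$ be the set of variables outside $I\cup\var(D)\cup\var(D')$. Go through $V'$, setting each variable to $1$ if the word remains a witness for $I$. Call the result $u$. Increasing $T$ does not change $C=\tilde x\wedge\tilde y$, so all variables of $T$ are $1$ in $u$.

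\emph{Step 3.} Let $Z$ be the set of rising variables $z$ that pass the following test, for some $J\in\cI_1$ with $z\in J\subseteq V'$ and some $t\leq h+B$. In $u$, set $x\gets1$, isolate $z$ in $J$, set $z\gets\up t$, and check that the result is a witness for $I$.

Every rising variable $z$ of $T$ passes. Take for $J$ the variables of the child of $C$ containing $z$, and choose $t$ so that $\tilde z$ takes over the signal that $\tilde x$ had in $u$. No variable $z\notin\var(C)$ passes. In its test, all variables of $C$ except $y$ have constant signals, so $C$ is non-increasing in time, and $A\lU C=C$ whatever $A$ is. Thus $Z$ is the set of rising variables of $T$.

For $z\in Z$, by~\eqref{eq:chain}, the largest member of the chain of $z$ that avoids $x$ is the set of variables of the child of $C$ containing $z$. Every child in $T$ contains some $z\in Z$. The union of these sets with $\var(D)$ and $\var(D')$ is therefore $\var(C)$.
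\end{proof}

\subsubsection{Recovering the shifts}\label{sec:shifts}

A \emph{copy} of a block is a read-once $\wedge,\vee$-combination of the same leaves, with the same shifts and the same shape.

\begin{lemma}\label{lem:shifts}
Given a non-empty $I\subseteq V$, one can compute in polynomial time at most $(B+1)^2$ positive formulae without temporal nodes such that, if $I=\var(C)$ for a plain block $C$, one of them is a copy of $C$.
\end{lemma}
\begin{proof}
The shape is known. For the rising variables $z\in I$, we compute the numbers $r+k_z$, where $r$ is unknown but does not depend on $z$. The falling variables are treated dually. It then suffices to try all values for the shift of one rising and one falling variable. All searches below are over indices at most $\ell(w)+B$, and we output nothing if one fails.

Let $x\in I$ be rising. The narrowing $x\gets\lF x$ is not harmless, so we can pick $w\in S$ with $w_x\neq0$, $f(w)=0$ and $f(w[x\gets1])=1$. Let $\ell:=\ell(w)$. Let $K(s)$ be the value of $\varphi$ on $w$, at position $0$, when the signal of $C$ is replaced by $s$. The signals $\sigma:=C(w)$ and $\sigma':=C(w[x\gets1])$ satisfy $K(\sigma)=0$ and $K(\sigma')=1$. From position $\ell$ on they are both equal to one constant $c_x$, which we can compute from the shape.

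\emph{Case 1: $c_x=1$ for some rising $x$.} Use the word $w$ of this $x$. Since $\up\ell\leq\sigma$, we have $K(\up\ell)=0$, whereas $K(1)=1$. So there is a greatest $r<\ell$ with $K(\up r)=1$. For each rising $z$, start from $w$, isolate $z$ in $I$, and find the greatest $t$ for which $z\gets\up t$ makes $f$ equal to $1$. This $t$ is $r+k_z$.

\emph{Case 2: $c_x=0$ for all rising $x$.} Then every rising $x$ has a falling \emph{partner} $y\in I$, meaning that their lowest common ancestor is an $\wedge$-gate. To see this, take a position where $\sigma$ and $\sigma'$ differ. At every $\wedge$-gate of $C$ above $\tilde x$, the children not containing $x$ are true at this position. If none of them contained a falling variable, they would stay true forever. So would $\sigma'$, contradicting $c_x=0$. Two variables are partners exactly when some minterm of the shape contains both, so a partner can be read off the shape.

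Now use the word $w$ of any one rising variable. Since $\sigma'\leq\dn\ell$, we have $K(\dn\ell)=1$, whereas $K(0)=0$. Let $e\leq\ell$ be least with $K(\dn e)=1$, and let $r<e$ be greatest with $K(\up r\wedge\dn e)=1$. For each rising $z$, with partner $y$, start from $w$ and give constant signals to the rest of $I$ so that $C$ becomes $\tilde z\wedge\tilde y$. With $z\gets1$, find the least $j$ for which $y\gets\dn j$ makes $f$ equal to $1$. This $j$ is $e+k_y$. Keeping $y=\dn j$, find the greatest $t$ for which $z\gets\up t$ makes $f$ equal to $1$. This $t$ is $r+k_z$.
\end{proof}

Let $\cL$ consist of all $\lX^kx$ with $x\in V$ and $k\leq B$, together with the formulae given by Lemma~\ref{lem:shifts} for $I\in\cI_1\cup\cI_2$. From~\eqref{eq:chain} and Lemmas~\ref{lem:right} and~\ref{lem:shifts} we obtain the following.

\begin{corollary}\label{cor:list}
The list $\cL$ is computed in polynomial time and has $B^{O(1)}$ elements. It contains a copy of:
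\begin{enumerate}
\item every leaf;
\item every plain block that is the root of $\varphi$ or a child of a gate;
\item every $\wedge$-gate that is an operand of a $\lU$- or $\lW$-node whose two operands are tidy blocks.
\end{enumerate}
\end{corollary}

We identify these blocks with their copies.

\subsubsection{Rewriting the sample}\label{sec:rewrite}

\begin{definition}
Let $P,Q\in\cL$, let $\bullet\in\{\wedge,\vee\}$, and let $\sigma$ be a formula.
\begin{itemize}
\item $\Abs(P,Q,\bullet)$ is the rewriting $x\gets x\bullet\lY^kQ$, for all leaves $\lX^kx$ of $P$.
\item $\Lift(Q,\sigma)$ is the rewriting $x\gets x\vee\lY^k(\sigma\lW\lX^kx)$, for all leaves $\lX^kx$ of $Q$ with $x$ free or rising.
\item The \emph{lifting phase} consists of $B+1$ rounds. Each round goes through all $P,Q\in\cL$ and considers $\Lift(Q,P\lU Q)$ and $\Lift(Q,P\lU\lG Q)$. Each of these is applied if it is harmless at that moment.
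\end{itemize}
\end{definition}

The first rewriting replaces each leaf $L$ of $P$ by $L\bullet Q$. The second replaces each free or rising leaf $L$ of $Q$ by $\sigma\lW L$, so it changes these leaves only at positions where $\sigma$ holds. Whatever $Q$ and $\sigma$ are, a lift preserves types and can only increase a word. This is why lifts built from wrong candidates cannot undo the work of the right ones.

\begin{example}
We return to $\lG((a\wedge b)\vee(c\wedge d))$ from Example~\ref{ex:1}. Take the accepted word with $a=\dn5$, $b=c=1$ and $d=\up3$. The narrowing $a\gets\lG a$ would make it rejected. The lift with $P=a\wedge b$, $Q=c\wedge d$ and $\sigma=P\lU\lG Q$ turns $d$ into $1$. After it, the same narrowing leaves the word accepted.
\end{example}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
The algorithm first checks whether some formula of $\cL$ agrees with $f$ on $S$. If none does, it tries the following, each on a fresh copy of $S$: every harmless rewriting $\Abs(P,Q,\bullet)$, the lifting phase, and the lifting phase of the dual configuration (with its own list, and with the rewritings dualized back). It returns the first attempt after which some narrowing is harmless. Each attempt has total size $B^{O(1)}$. We show that the algorithm succeeds.

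The list $\cL$ does not depend on the choice of $\varphi$. Choose $\varphi$ with the fewest binary temporal nodes. Subject to this, minimize the sum of $|\var(\psi)|^2$ over the $\lF$- and $\lG$-nodes $\psi$. Then no $\lG$ is applied to a conjunction, since $\lG$ distributes over $\wedge$. Neither is there a node $\lG A$ or $A\lW C$ where $A$ is a rising or constant leaf, since it could be replaced by $A$ or by $A\vee C$. The dual statements hold too.

\medskip
\emph{Case 1: some block is not tidy.} If this block is not plain, take a lowest gate in it that contains a free or constant variable. This gate has a free or constant leaf as a child, and each of its children is a leaf or is plain. If the block is plain, one of its gates has two leaves of the same type as children. In both situations, Corollary~\ref{cor:list} gives a gate with two children $P,Q\in\cL$ such that $P$ is a free leaf, or $Q$ is a constant leaf, or $P$ and $Q$ are leaves of the same type.

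Suppose that it is an $\wedge$-gate, the other case being dual. Then $\Abs(P,Q,\wedge)$ preserves types. It changes the leaves of $P$ only where $Q$ is $0$, so it preserves the signal of the gate and is harmless. Afterwards $P\leq Q$. Hence the narrowing $z\gets1$ is harmless for any variable $z$ of $Q$.

\medskip
\emph{Case 2: all blocks are tidy and $\varphi$ has no temporal node.} Then $\varphi\in\cL$, and the first check succeeds.

\medskip
\emph{Case 3: all blocks are tidy and $\varphi$ has a temporal node.} Let $\psi$ be a lowest one. Its operands are blocks. By duality, we may assume that $\psi$ is $A\lU C$, $A\lW C$ or $\lG A$. Write $A=\bigvee_iA_i$, where the $A_i$ are the children of $A$ if $A$ is an $\vee$-gate, and the only $A_i$ is $A$ otherwise. Write $C=\bigvee_jC_j$ in the same way. By Corollary~\ref{cor:list} and the choice of $\varphi$, all $A_i$ and $C_j$ are in $\cL$.

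Fix $w\in S$, and let $w'\geq w$ be its image under the lifting phase. Every interval on which $A(w)$ is $1$ splits into at most $B+1$ consecutive \emph{pieces}, on each of which a single $A_i(w)$ is $1$. This is trivial if there is only one $A_i$. Otherwise $A$ is plain, so each of its leaves changes value at most once. Since lifts only increase the word, each $A_i$ remains $1$ on its pieces during the whole phase.

\smallskip
\emph{Claim 1. If $\psi$ is binary, then $C(w')\geq(A\lU C)(w)$.}

Consider $\Lift(C_j,\sigma)$ with $\sigma=A_i\lU C_j$, applied to any typed word. It increases $C$ only where $A\lU C$ holds. So it changes neither $A$ nor $A\lU C$, and hence preserves $\psi$. It is therefore applied in every round.

After this lift, $C_j$ holds wherever $\sigma$ held. Indeed, if $\sigma(t)=1$, then for some $r\geq t$ the block $C_j$ holds at $r$ and $\sigma$ holds on $[t,r]$. Every leaf of $C_j$ that was true at $r$ is true at $t$ after the lift. For a free or rising leaf this is the effect of the lift, and a falling or constant leaf was already true at $t$.

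Now suppose $(A\lU C)(w)(t)=1$. Take $r\geq t$ and $j$ such that $C_j(w)(r)=1$ and $A(w)$ is $1$ on $[t,r)$. Split $[t,r)$ into pieces. Each round extends $C_j$ to the left over one more piece, so $C_j(w')(t)=1$.

\smallskip
\emph{Claim 2. Let $y$ be a free or falling variable of $A$, and obtain $w''$ from $w'$ by $y\gets\lG y$. Then $\lG A(w'')\geq\lG A(w)$.}

This is clear if $A$ is a leaf, so assume that $A$ is plain. Consider $\Lift(A_j,\sigma)$ with $\sigma=A_i\lU\lG A_j$, applied to any typed word. Since $\sigma\leq A$, it preserves $A$, and so it is applied in every round.

If $\sigma(t)=1$, then $\sigma$ holds on $[t,\infty)$, so after the lift all rising leaves of $A_j$ are true on $[t,\infty)$. In this situation $A_j$ is eventually true. By monotonicity, it is then true at every position where its rising leaves are all true and its falling leaves are at least their limit values. In particular, $\lG A_j$ holds at $t$ after the lift.

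Now suppose $\lG A(w)(t)=1$. Split $[t,\infty)$ into pieces, and let $A_j$ hold on the last one. The first round, with $i=j$, makes the rising leaves of $A_j$ true on that piece. Each further round extends this over one more piece. So in $w'$ they are all true on $[t,\infty)$. Lifts do not touch falling variables, and $y\gets\lG y$ only lowers $y$ to its limit value. Hence $A_j(w'')$ is $1$ on $[t,\infty)$.

\smallskip
We can now exhibit a harmless narrowing. If $\psi=A\lU C$, take $y\gets0$ for any variable $y$ of $A$. Otherwise take $y\gets\lG y$ for a free or falling variable $y$ of $A$. Such a variable exists, by tidiness if $A$ is a gate and by the choice of $\varphi$ if $A$ is a leaf. This choice does not depend on $w$.

Let $w''$ be the image of $w'$ under the narrowing. We have $\psi(w'')\geq\psi(w)$. For $\lU$ this follows from Claim~1, as $\psi(w'')\geq C(w'')=C(w')$. For $\lG$ it is Claim~2. For $\lW$, the two claims give
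\[
\psi(w'')\ \geq\ C(w')\vee\lG A(w'')\ \geq\ (A\lU C)(w)\vee\lG A(w)\ =\ \psi(w).
\]
Also $w''\geq w$ outside $\var(\psi)$, so $f(w'')\geq f(w)$. On the other hand $w''\leq w'$, and all applied lifts were harmless, so $f(w'')\leq f(w')=f(w)$. Thus the narrowing is harmless after the lifting phase.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Start from the configuration of Lemma~\ref{lem:init}. Apply a harmless narrowing whenever there is one, and Lemma~\ref{lem:hard} otherwise. After at most $3B$ narrowings, we reach a formula $\theta$ of size $B^{O(1)}$ that agrees with $f$ on the current list $S$. If $V$ becomes empty, $\theta$ is a constant, which we write as $p\vee\neg p$ or $p\wedge\neg p$.

Along the way we keep, for each $x\in V$, a formula $\eta_x$ over $\prop$ that maps each original word to the signal of $x$ in its current image. Initially $\eta_x$ is a literal. Each transformation updates these formulae by substitution, and adds at most its own size to their total number of distinct sub-formulae. This number therefore stays $B^{O(1)}$.

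No transformation changed a label. So substituting the $\eta_x$ into $\theta$ gives a formula that separates $\cP$ and $\cN$. Lemma~\ref{lem:delay} turns it into an LTL-formula of size $B^{O(1)}$.

Finally, each operator is evaluated on ultimately periodic signals in polynomial time. It keeps the length of the period, and only $\lY$ lengthens the prefix, by one. All words thus have polynomial size, and the algorithm runs in polynomial time.
\end{proof}

\subsection{Discussion}\label{sec:discussion}

The theorem extends to targets that use $\Leftrightarrow$, provided that no temporal operator other than $\lX$ occurs in its scope. This covers all temporal-free concise formulae of~\cite{BNR}.

To see it, note that this class is closed under fixing variables to constants. First fix propositions to $0$ as in Lemma~\ref{lem:init}, without complementing any, so that at most $B$ remain. Then, as long as one of them is harmless, apply a transformation
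\[
x\gets\lY^k\gamma(\lX^kx,\lX^{k'}y),\qquad y\gets c,
\]
and remove $y$. Here $x\neq y$, $k,k'\leq B$, $c\in\{0,1\}$, and $\gamma$ is a binary Boolean function. Simplify the restricted target and push $\neg$ and $\lX$ to its leaves. If it still contains $\Leftrightarrow$, then some Boolean connective in it has two shifted literals as operands. One of these transformations preserves the signal of that connective, and so is harmless. Hence no $\Leftrightarrow$ is left when the process stops, and we continue as before.

Three limits of the result should be kept in mind.
\begin{itemize}
\item We do not handle $\Leftrightarrow$ above the other temporal operators. The proof of Lemma~\ref{lem:hard} relies on monotonicity throughout.
\item The output is not read-once in general. We have not tried to optimize the polynomial $q$, and its degree is large.
\item The output agrees with the target on the sample, but need not be equivalent to it.
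\end{itemize}

\section{Read-once LTL is PAC learnable}

The size bound of Theorem~\ref{thm:main} does not depend on the sample. The output therefore also predicts unseen executions.

\begin{theorem}\label{thm:pac}
There is an algorithm with the following property. Let $\varphi^*$ be a read-once formula of size at most $B$, and let $\mathcal D$ be any distribution on words over $\prop$. The algorithm receives $\prop$, $B$ and $\varepsilon,\delta\in(0,1)$, makes membership queries, and draws
\[
m=O\Bigl(\tfrac1\varepsilon\bigl(B^{O(1)}\log(2|\prop|)+\log\tfrac1\delta\bigr)\Bigr)
\]
labelled words from $\mathcal D$. With probability at least $1-\delta$, it outputs an LTL-formula that disagrees with $\varphi^*$ on a set of $\mathcal D$-measure at most $\varepsilon$. Its running time is polynomial in $B$, $|\prop|$, $m$ and the size of the largest word drawn.
\end{theorem}
\begin{proof}
Run the algorithm of Theorem~\ref{thm:main} on the drawn words, and apply the Occam argument of~\cite{BEHW}. A formula with at most $q=q(B)$ sub-formulae is described by $O(q\log(2q|\prop|))$ bits. Let $H$ be the number of such formulae. A fixed formula with error greater than $\varepsilon$ agrees with all $m$ labels with probability at most $e^{-\varepsilon m}$. For $m\geq(\ln H+\ln(1/\delta))/\varepsilon$, the probability that any such formula does so is at most $\delta$.
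\end{proof}

Known propositional lower bounds apply through words of size $1$. They show that both the queries and a restriction on occurrences are needed, unless RSA can be inverted in probabilistic polynomial time. Without queries, read-once formulae are as hard to learn as all Boolean formulae~\cite{KLPV}, which are hard under this assumption~\cite{KV}. With queries, formulae in which each variable occurs at most three times are already hard~\cite{AK}.

\section{Conclusion}

Formulae that mention each proposition once are enough to make LTL learning $\mathsf{NP}$-hard. We have shown that membership queries make them learnable in polynomial time, with all temporal operators and with hypotheses of polynomial size. Three questions remain open. Can the output be made read-once? Can the target be identified exactly in polynomial time, with membership and equivalence queries? And does the theorem hold for read-once CTL-formulae on Kripke structures? A negative answer to the last question would support the belief, expressed in~\cite{BNR}, that CTL is harder to learn than LTL.

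\begin{thebibliography}{99}
\bibitem{AHK} D.~Angluin, L.~Hellerstein, M.~Karpinski. Learning read-once formulas with queries. \emph{J.~ACM} 40(1):185--210, 1993.
\bibitem{AK} D.~Angluin, M.~Kharitonov. When won't membership queries help? \emph{J.~Comput.\ Syst.\ Sci.} 50(2):336--355, 1995.
\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, M.~K.~Warmuth. Occam's razor. \emph{Inf.\ Process.\ Lett.} 24(6):377--380, 1987.
\bibitem{BNR} B.~Bordais, D.~Neider, R.~Roy. Learning temporal properties is NP-hard. arXiv:2312.11403, 2023.
\bibitem{BNR2} B.~Bordais, D.~Neider, R.~Roy. The complexity of learning temporal properties. arXiv:2408.04486, 2024.
\bibitem{BHH} N.~H.~Bshouty, T.~R.~Hancock, L.~Hellerstein. Learning Boolean read-once formulas with arbitrary symmetric and constant fan-in gates. \emph{COLT}, 1992.
\bibitem{CM} A.~Camacho, S.~A.~McIlraith. Learning interpretable models expressed in linear temporal logic. \emph{ICAPS}, 2019.
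\bibitem{CFOS} B.~ten Cate, D.~Fisman, R.~Ohayon, P.~Sestic. Characterizing LTL formulas by examples. \emph{MFCS}, 2026. arXiv:2604.22097.
\bibitem{EH} K.~Etessami, G.~J.~Holzmann. Optimizing B\"uchi automata. \emph{CONCUR}, 2000.
\bibitem{FL} N.~Fijalkow, G.~Lagarde. The complexity of learning linear temporal formulas from examples. \emph{ICGI}, 2021.
\bibitem{FKR} M.~Fortin, B.~Konev, V.~Ryzhikov, Y.~Savateev, F.~Wolter, M.~Zakharyaschev. Unique characterisability and learnability of temporal instance queries. \emph{KR}, 2022. arXiv:2205.01651.
\bibitem{HH} T.~R.~Hancock, L.~Hellerstein. Learning read-once formulas over fields and extended bases. \emph{COLT}, 1991.
\bibitem{KLPV} M.~Kearns, M.~Li, L.~Pitt, L.~G.~Valiant. On the learnability of Boolean formulae. \emph{STOC}, 1987.
\bibitem{KV} M.~Kearns, L.~G.~Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. \emph{J.~ACM} 41(1):67--95, 1994.
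\bibitem{MFL} C.~Mascle, N.~Fijalkow, G.~Lagarde. Learning temporal formulas from examples is hard. arXiv:2312.16336.
\bibitem{NG} D.~Neider, I.~Gavran. Learning linear temporal properties. \emph{FMCAD}, 2018.
\bibitem{Pnu} A.~Pnueli. The temporal logic of programs. \emph{FOCS}, 1977.
\bibitem{RH} R.~Roy, X.~Huang. Active learning of temporal specifications through distinguishing queries. arXiv:2611.17866, 2026.
\bibitem{Val} L.~G.~Valiant. A theory of the learnable. \emph{Commun.\ ACM} 27(11):1134--1142, 1984.
\end{thebibliography}
\end{document}
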